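# Exact rare event simulation of repairable systems in polynomial time from minimal cut sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance functions drawn from the fault tree are used to simulate rare failures of repairable systems, but they come with no guarantee in high dimension. We prove such a guarantee for independent components, when the system fails once a minimal cut set has stayed broken for a grace period. For $m$ minimal cut sets of order at most $k$, an explicit importance function matches the committor function within a factor $440\,mk^4$, whatever the rates, the grace periods, the state and the horizon. It leads to an exact sampler of the failure time conditioned on failure, and to a fully polynomial randomized approximation scheme for the failure probability. The cost depends on the rates and on the horizon only through logarithms. Minimal path sets cannot play the same role: even when they are disjoint pairs, the failure probability is NP-hard to approximate within an almost exponential factor.

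## 1. Introduction

A safety system consists of many components that break and are repaired. It fails when a bad combination of them stays broken for long enough, and one wants the probability that this happens during a mission. The probability is tiny, the number of modes is exponential in the number of components, and the rates span many orders of magnitude.

For a piecewise deterministic Markov process (PDMP), the zero-variance importance distribution is determined by the committor function, the probability of failure given the current state [8]. Chennetier, Chraibi, Dutfoy and Garnier [7] approximate the committor by parametric importance functions (IFs) built from the minimal path sets (MPS) or the minimal cut sets (MCS). They prove a central limit theorem for their adaptive estimator and observe large variance reductions. IFs derived from the fault tree also drive splitting methods [6, 12]. These works leave open the question behind the approach. Do the MPS or the MCS suffice to approximate the committor, and to simulate failure efficiently, in any dimension and for any rates?

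The available guarantees are of three kinds. For *static* systems, Karp, Luby and Madras [18] approximate the failure probability in time polynomial in the number of MCS. There are also polynomial schemes for networks [13, 17] and, under a condition on the rates, for the steady-state failure frequency [14]. None of these quantities is a first-passage probability. For *highly reliable Markovian systems*, importance sampling achieves bounded or vanishing relative error [19, 20, 21]. These statements concern a fixed system as a rarity parameter tends to zero, and they do not control the dependence on its size. Finally, there are *analytic bounds* on the time to first failure [1, 5, 10, 22]. They are accurate in suitable regimes, but do not reach a prescribed relative error for arbitrary rates.

**Contribution.** We answer the question for independent components with one grace period per cut set. The answer is positive for MCS and negative for MPS.

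- An explicit, parameter-free IF approximates the committor within a factor that depends only on the number and the order of the MCS (Theorem 2.1).
- The first failure can be simulated exactly, and its probability estimated to any relative accuracy, at polynomial cost (Theorem 3.2). A trajectory may have exponentially many jumps, so this can cost less than one ordinary simulation. To our knowledge, the result is new even without grace periods.
- Given the MPS, or a fault tree without repeated events, even a very crude approximation is NP-hard (Theorem 5.1).

We also obtain an explicit variance bound for PDMPs with state-dependent rates and general flows (Corollary 5.3).

Several ingredients are borrowed. Sampling a union through its terms comes from [18], rejection with nested upper bounds from [15], and the stopping rule from [11]. Adaptive bisection has been used for first passages of Gaussian processes [23]. Comparing hitting probabilities with occupation times is classical [2], and minimizing a first moment over substructures is the idea behind expectation thresholds [16].

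**Structure.** The rest of Section 1 sets up the model. Section 2 introduces the IF. Section 3 gives the algorithm and its guarantees, and Section 4 its elementary steps. Section 5 treats series/parallel systems and state-dependent rates. Section 6 concludes. The proofs are in the appendix.

### 1.1. Modeling repairable systems with grace periods

**Components.** There are $n$ independent components. Component $i$ breaks at rate $\lambda_i>0$ and is repaired at rate $\mu_i>0$. Put $r_i=\lambda_i+\mu_i$, $\rho_i=\lambda_i/r_i$ and $\mu(S)=\sum_{i\in S}\mu_i$. With $0$ for working and $1$ for broken, the transition probabilities are
$$
p^i_t(0,1)=\rho_i(1-e^{-r_it}),\qquad p^i_t(1,1)=\rho_i+(1-\rho_i)e^{-r_it},\qquad p^i_t(x,0)=1-p^i_t(x,1).
$$
Let $Z^i_t=-1$ if component $i$ works at time $t$. Otherwise let $Z^i_t\ge0$ be its *age*, the time elapsed since it broke. Then $Z_t=(Z^i_t)_{i\le n}$ is a right-continuous PDMP. Its mode is the set of broken components and its position is the vector of ages.

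**System failure.** We are given the family $\mathcal C$ of MCS. It has $m$ members, each nonempty and of size at most $k$. The MPS are the minimal sets that meet every MCS. Each $C\in\mathcal C$ has a grace period $\tau_C\ge0$, and the system fails at time
$$
H=\inf\{t\ge0:Z_t\in D\},\qquad D=\bigcup_{C\in\mathcal C}\{z:\ z_i\ge\tau_C\text{ for all }i\in C\}.
$$
One can think of a physical variable that follows an autonomous flow while $C$ is broken, reaches its threshold after a time $\tau_C$, and is reset by a repair. Grace periods are also handled cut set by cut set in [4]. Taking every $\tau_C=0$ gives the classical repairable fault tree.

### 1.2. Objective and cost

The committor function is $U_{\rm opt}(z,t)=\mathbb P_z(H\le t)$. Given $z_0\notin D$ and a horizon $T$, we want
$$
P=U_{\rm opt}(z_0,T).
$$
We assume $P>0$. The zero-variance importance distribution $q_{\rm opt}$ is the law of the trajectory given $H\le T$.

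We count operations on real numbers: arithmetic, comparisons, $\exp$, $\log$ and uniform random draws. Set
$$
d=\Big\lceil\log_2\Big(1+T\sum_i r_i\Big)\Big\rceil,\qquad L=1+\max_i\log\frac{r_i}{\min(\lambda_i,\mu_i)} .
$$
A cost is *polynomial* if it is bounded by a fixed polynomial in $n,m,d,L$. For rational data it is then polynomial in the length of the input.

## 2. Approximation of the committor function

### 2.1. Slow parts of a minimal cut set

For $S\subseteq C$, call the pair $(C,S)$ *critical* at time $t$ if $Z_t^i\ge\tau_C$ for all $i\in S$. The critical times form intervals, closed on the left, which end when a member of $S$ is repaired. Let $N_{C,S}(I)$ be the number of these intervals that meet a closed interval $I$. In particular $N_{C,\emptyset}=1$.

Fix $C$ and an initial state $z$. Write $\tau=\tau_C$ and $x_i=\mathbf 1_{z_i\ge0}$. Then
$$
y_i(t):=\mathbb P_z(Z^i_t\ge\tau)=
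\begin{cases}
x_i\,e^{-\mu_it}\,\mathbf 1_{z_i+t\ge\tau},& t<\tau,\\
e^{-\mu_i\tau}\,p^i_{t-\tau}(x_i,1),& t\ge\tau .
\end{cases}\tag{2.1}
$$
Put $y_S=\prod_{i\in S}y_i$. Since a critical interval ends at rate $\mu(S)$,
$$
\mathbb E_z\big[N_{C,S}([0,t])\big]=y_S(t)+\mu(S)\int_0^ty_S(s)\,ds. \tag{2.2}
$$

For every $S\subseteq C$, this bounds the probability that $(C,C)$ becomes critical by time $t$. The choice $S=C$ gives the expected number of failures used in kinetic tree theory [22], and it can be arbitrarily poor. Take two working components in parallel, with $\tau=0$, $t=1$, $\lambda_1=\varepsilon\le1$, $\mu_1=1$ and $\lambda_2=\mu_2=R\ge1$. The failure probability is at most $\varepsilon$, whereas (2.2) is of order $\varepsilon R$. One breakdown of the slow component is counted again at each breakdown of the fast one.

The remedy is to discard fast components. Order the members of $C$ by increasing repair rate. The *slow parts* of $C$ are the $|C|+1$ initial segments of this order, including $\emptyset$ and $C$. We denote their family by $\mathcal S(C)$.

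### 2.2. The importance function

Define
$$
U(z,t)=\sum_{C\in\mathcal C}\ \min_{S\in\mathcal S(C)}\ \mathbb E_z\big[N_{C,S}([0,t])\big]. \tag{2.3}
$$
By (2.2), this involves at most $mk$ one-dimensional integrals of explicit functions.

**Theorem 2.1 (Uniform approximation of the committor).** *For all rates and grace periods, every state $z$ and every $t>0$,*
$$
U_{\rm opt}(z,t)\le U(z,t)\le 440\,mk^4\,U_{\rm opt}(z,t).
$$

The proof is in Appendix A.1. A constant loss per component would give a factor exponential in $k$. The proof keeps the relative loss of order $1/k$ per component.

## 3. Algorithm and its properties

Biasing the jump intensities with $U$ would still require the simulation of every jump. Instead we reveal the trajectory from coarse to fine time scales. A version of $U$ conditioned on both ends of a time interval decides, at random, whether that interval is examined.

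### 3.1. Estimation procedure

**Nodes.** A *node* of level $\ell\in\{0,\dots,d\}$ is a triple $\nu=(I,z,z')$. Here $I$ is a closed dyadic subinterval of $[0,T]$ of length $2^{-\ell}T$, and $z,z'$ are the states at its two ends. If $I$ ends at $T$, the right end is left free and we write $z'=*$. Let $\mathbb P_\nu$ be the law of the process on $I$ given these data. The root is $\nu_0=([0,T],z_0,*)$, and the nodes of level $d$ are the leaves.

**Weights.** Put $\eta=1/(d+1)$ and $c_\ell=(1+\eta)^{d-\ell}$. Lemma 4.1 below computes numbers $M^\pm_\nu(C,S)$ such that
$$
M^-_\nu(C,S)\le\mathbb E_\nu[N_{C,S}(I)]\le M^+_\nu(C,S)\le(1+\eta)M^-_\nu(C,S). \tag{3.1}
$$
The weight of a node of level $\ell$ is
$$
W(\nu)=\min\Big\{1,\ c_\ell\sum_{C\in\mathcal C}\min_{S\in\mathcal S(C)}M^+_\nu(C,S)\Big\}. \tag{3.2}
$$

**Refinements.** If $\nu$ is not a leaf, a *refinement* $\omega$ is the state at the midpoint of $I$. It defines the children $\nu_1=(I_1,z,\omega)$ and $\nu_2=(I_2,\omega,z')$, and we set
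$$
V(\omega)=1-(1-W(\nu_1))(1-W(\nu_2)).
$$
If $\nu$ is a leaf, a refinement $\omega$ is the whole path on $I$, and $V(\omega)$ is the indicator that this path meets $D$.

**Lemma 3.1.** *Every node satisfies $\mathbb E_\nu[V]\le W(\nu)$. If $W(\nu)>0$, there is a procedure of polynomial expected cost that returns either nothing or a refinement, the latter with sub-probability distribution $V(\omega)\,\mathbb P_\nu(d\omega)/W(\nu)$.*

**The procedure $\mathrm{Search}(\nu)$.**

1. Run the procedure of Lemma 3.1. If it returns nothing, stop without success.
2. If $\nu$ is a leaf, succeed. Return the path $\omega$ and the branch of nodes leading to $\nu$.
3. Otherwise, draw independent Bernoulli variables $\xi_1,\xi_2$ with means $W(\nu_1),W(\nu_2)$, conditioned on not both being zero.
4. If $\xi_1=1$, call $\mathrm{Search}(\nu_1)$. If there has been no success and $\xi_2=1$, call $\mathrm{Search}(\nu_2)$. Return the successful result if there is one.

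With $W_0=W(\nu_0)$, the estimator is
$$
\widehat P=W_0\,\mathbf 1\{\mathrm{Search}(\nu_0)\text{ succeeds}\}.
$$

### 3.2. Exactness and complexity

**Theorem 3.2.** *Let $K=1200\,mk^4$.*

1. *The estimator $\widehat P$ is unbiased and $\operatorname{Var}(\widehat P)\le KP^2$.*
2. *Given success, the time and the state at which the returned path first meets $D$ have the law of $(H,Z_H)$ given $H\le T$.*
3. *Repeating $\mathrm{Search}(\nu_0)$ until it succeeds takes at most $(d+1)K$ calls on average, recursive calls included. Each call has polynomial expected cost.*
4. *Let $0<\varepsilon\le1$, and let $N$ be the number of runs needed to obtain $J=\lceil16/\varepsilon^2\rceil$ successes. Then $|JW_0/N-P|\le\varepsilon P$ with probability at least $3/4$. The expected cost is $\varepsilon^{-2}$ times a polynomial.*

Lemma 3.1 and Theorem 3.2 are proved in Appendices A.2 and A.3. One might expect the loss $K$ to be multiplied over the $d$ levels. It is only added. At any level, an interval is examined with probability at most $K$ times the probability that it contains the *first* failure, and these events are disjoint.

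**Corollary 3.3.** *A successful run can be completed into a trajectory on $[0,T]$ whose law is exactly $q_{\rm opt}$. The paths simulated for this purpose have expected total duration at most $2T$.*

## 4. Implementation

Fix a node $\nu$, shifted so that $I=[0,\delta]$, and a pair $(C,S)$. Write $\tau=\tau_C$. The components remain independent under $\mathbb P_\nu$.

**Conditioned components.** Let $g_j(t)=\mathbb P_\nu(Z^j_t\ge\tau)$. Let $f_j(t)$ be the mean density at time $t$ of the repairs of $j$ that occur at age at least $\tau$. The Markov property gives three cases.

- If $z'=*$, then $g_j=y_j$ and $f_j=\mu_jy_j$.
- If $z'_j\ge\delta$, the component is broken throughout $I$. Then $g_j(t)=\mathbf 1_{z_j+t\ge\tau}$ and $f_j=0$.
- Otherwise put $\theta_j=\delta-\max(z_j',0)$. On $[0,\theta_j)$ the component is the two-state chain conditioned to be working at the end. If $z'_j\ge0$, it is broken on $[\theta_j,\delta]$. For $t\ge\theta_j$ we have $f_j(t)=0$ and $g_j(t)=\mathbf 1\{z_j'\ge0,\ t\ge\theta_j+\tau\}$. For $t<\theta_j$,
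$$
g_j(t)=y_j(t)\frac{p^j_{\theta_j-t}(1,0)}{p^j_{\theta_j}(x_j,0)},\qquad
f_j(t)=\mu_jy_j(t)\frac{p^j_{\theta_j-t}(0,0)}{p^j_{\theta_j}(x_j,0)}. \tag{4.1}
$$

**Marks.** Each interval counted by $N_{C,S}(I)$ receives one mark. It is the *exit mark* $(i,t)$ if the interval is ended by the repair of $i$ at time $t\le\delta$. It is the *terminal mark* $\dagger$ if the interval contains $\delta$. The mean density of marks is
$$
F_\nu(i,t)=f_i(t)\prod_{j\in S\setminus\{i\}}g_j(t),\qquad F_\nu(\dagger)=\prod_{j\in S}g_j(\delta).
$$
Its total mass is $\mathbb E_\nu[N_{C,S}(I)]$. Expanding the products would give exponentially many terms, so we use brackets.

**Lemma 4.1.** *At polynomial cost one can construct deterministic, piecewise exponential functions $0\le F^-_\nu\le F_\nu\le F^+_\nu$, equal at $\dagger$, whose total masses $M_\nu^\pm(C,S)$ satisfy (3.1). A mark with density proportional to $F^+_\nu$ can be drawn at polynomial cost.*

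The proof is in Appendix A.4.

**Simulation given a mark.** Conditioning on a mark at time $t$ forces the members of $S$ to be broken from time $\max(0,t-\tau)$ up to $t$. An exit mark $(i,t)$ also forces the repair of $i$ at $t$. The components stay independent. With or without a mark, each path is prescribed on at most two intervals. On each remaining gap it is a two-state chain with a known initial value and a known or free final value. We drop the index of the component.

*State at the midpoint.* The status is drawn from the transition probabilities. If the component is broken, we find its age by moving backward through the gaps and the prescribed intervals. Suppose the chain starts a gap at $x$ and is broken a time $s$ later. With probability $xe^{-\mu s}/p_s(1,1)$ it has not jumped, and we keep moving backward, adding the initial age if we reach time $0$. Otherwise the time $a\in(0,s)$ since its last breakdown has density proportional to $p_{s-a}(x,0)e^{-\mu a}$.

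For $x=0$ this is a mixture of two truncated exponential densities. For $x=1$, propose $a$ with density proportional to $e^{-\mu a}$ and accept it with probability $(1-e^{-r(s-a)})/(1-e^{-rs})$. This is at least $1-a/s$, whose mean is at least $1/2$. The expected cost is $O(1)$ per component.

*Whole path.* The chain is redrawn from the Bernoulli$(\rho)$ law at the points of a Poisson process of rate $r$. On a gap of length $s$ with end values $x,x'$, there is no such point with probability $e^{-rs}\mathbf 1_{x=x'}/p_s(x,x')$. Otherwise the Poisson process is conditioned to be nonempty, and its last value is set to $x'$. The expected cost is $O(1+rs)$, which is $O(1)$ on a leaf.

## 5. Two further classes of systems

### 5.1. Series/parallel systems given by their path sets

Consider $N$ lines in parallel, each made of two components in series. The MPS are the $N$ disjoint lines, and the fault tree has no repeated event. The probability that the system is down at a given time is an explicit product of $N$ factors. There are, however, $2^N$ MCS.

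**Theorem 5.1.** *Fix $\varepsilon>0$. Consider such systems with rational rates $\lambda_i\le\mu_i$, no grace period, $T=1$, and all components initially working. If $s$ is the bit length of the list of rates, it is NP-hard to approximate $P$ within a factor $2^{s^{1-\varepsilon}}$.*

The proof is in Appendix A.5. Unless $\mathsf P=\mathsf{NP}$, no IF computable in polynomial time from the MPS, or from the fault tree itself, always approximates the committor within a polynomial factor. The hard instances have widely separated rates, so the theorem is consistent with the good performance of MPS on the examples of [7].

### 5.2. State-dependent rates and general flows

In models such as the spent fuel pool of [7], the rates depend on the physical variables and on standby statuses, and damage accumulates over several outages. Such a PDMP can be simulated underneath a dominating system of the above kind.

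**Hypothesis 5.2.** The PDMP satisfies the following for some $\kappa\ge1$ and $\tau\le T/2$.

1. All components work at time $0$. They break and are repaired one at a time, at state-dependent rates in $[\lambda_i/\kappa,\lambda_i]$ and $[\mu_i,\kappa\mu_i]$ respectively.
2. The system cannot fail before some MCS has been entirely broken. It fails at the latest when some MCS has stayed entirely broken for a time $\tau$.

**Corollary 5.3.** *Under Hypothesis 5.2, let $P_*$ be the probability of failure by time $T$, and let $\mu_*=\max_C\mu(C)$. One run of $\mathrm{Search}$, at most one completion and at most one simulation of the PDMP give an unbiased estimator $\widehat P_*$ with*
$$
\operatorname{Var}(\widehat P_*)\le 2K\,(2\kappa^2)^k\,e^{\kappa\mu_*\tau}\,P_*^2 .
$$

The factor in front of $P_*^2$ does not involve the size of the failure rates, the horizon or the form of the flow. The proof is in Appendix A.6.

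## 6. Conclusion

For independent repairable components with grace periods, we have shown the following.

1. The slow parts of the MCS determine the committor within a polynomial factor, uniformly in all parameters.
2. The first failure can be simulated exactly, and its probability estimated to any relative accuracy, at polynomial cost.
3. The MPS give no comparable guarantee, even when the static problem is trivial.

**Limits.** The polynomial bound requires constant rates and one clock per cut set. For general PDMPs we have only Corollary 5.3, which is exponential in $k$ and in $\mu_*\tau$. Costs are counted in exact real arithmetic. The constants have not been optimized, and the algorithm has not been tested numerically.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

Fix $z$, a horizon $\delta$ and a cut set $C$, and write $\tau=\tau_C$. Let $u$ be the probability that $(C,C)$ is critical at some time in $[0,\delta]$, and abbreviate $N_S=N_{C,S}([0,\delta])$. Since $u\le\mathbb E_zN_S$ for every $S\subseteq C$, the union bound gives $U_{\rm opt}\le U$. Since $u\le U_{\rm opt}(z,\delta)$, it remains to find $S\in\mathcal S(C)$ with
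$$
\mathbb E_zN_S\le440k^4u. \tag{A.1}
$$
We may assume that $C=\{1,\dots,k\}$ and $\mu_1\le\dots\le\mu_k$.

**One component.** Put $q_i=\rho_ie^{-\mu_i\tau}$. Let $h_i(s)$ be the probability that $Z^i_s\ge\tau$ when $Z^i_0\ge\tau$. By (2.1), it equals $e^{-\mu_is}$ for $s\le\tau$ and $e^{-\mu_i\tau}p^i_{s-\tau}(1,1)$ for $s\ge\tau$. We use four facts:

(a) $\max(q_i,e^{-\mu_is})\le h_i(s)\le q_i+e^{-\mu_is}$;

(b) $y_i(t+s)\ge y_i(t)h_i(s)$;

(c) $y_i(t)\ge q_i(1-e^{-\mu_i(t-\tau)})$ for $t\ge\tau$;

(d) $y_i(t)/(t-\tau)$ is nonincreasing for $t>\tau$.

Facts (a) and (c) follow from the formulas, from $r_i\ge\mu_i$ and from $p^i_t(1,1)\ge e^{-\mu_it}$. Fact (b) is the Markov property. Fact (d) holds because $p^i_t(1,1)$ decreases, while $p^i_t(0,1)$ is concave and vanishes at $0$.

**Occupation times.** Let $O_S=\int_0^\delta y_S$ and $G=\int_0^\delta\prod_{i\le k}h_i$. The strong Markov property at the first critical time of $(C,C)$ gives
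$$
O_C\le uG. \tag{A.2}
$$
Put $Q_l=\prod_{i>l}q_i$, $\sigma_0=\delta$, and $\sigma_l=\min(\delta,1/\mu_l)$ for $l\ge1$. By (a), we have $\prod_{i\le l}h_i(s)\le q_l\prod_{i<l}h_i(s)+e^{-\mu_ls}$. Iterating and integrating gives
$$
G\le\sum_{l=0}^k\sigma_lQ_l. \tag{A.3}
$$
Let $j$ index the largest term, and write $\sigma=\sigma_j$ and $Q=Q_j$. Then $G\le2k\sigma Q$.

**Case 1: $\delta<2\tau$.** Critical intervals of $(C,C)$ are separated by at least $\tau$. Hence $N_C\le2$ and $\mathbb E_zN_C\le2u$.

From now on $\delta\ge2\tau$. Put $w=\delta/(8k)$. For $t\in[\delta-w,\delta]$ we have $t-\tau\ge3\delta/8$. So for $t'\in[t-w,t]$ and any $S\subseteq C$, fact (d) gives
$$
y_S(t')\ge\Big(1-\frac1{3k}\Big)^ky_S(t)\ge\frac23\,y_S(t).
$$
Taking $t=\delta$ yields $y_S(\delta)\le12kO_S/\delta$. Taking $t'=t-w$ yields $\int_{\delta-w}^\delta y_S\le\frac32\int_0^{\delta-w}y_S$. Therefore
$$
\mathbb E_zN_S\le\Big(\mu(S)+\frac{12k}\delta\Big)O_S,\qquad\int_0^{\delta-w}y_S\ge\frac25\,O_S. \tag{A.4}
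$$

**Case 2: $\tau>\sigma/(16k)$.** Take $S=C$. If $j=k$, then $\mu_k\sigma Q\le1$. If $j<k$, then $Q\le e^{-\mu_k\tau}\le1/(\mu_k\tau)$, so $\mu_k\sigma Q\le16k$. In both cases $\mu(C)G\le32k^3$. Since $G\le\delta$, (A.2) and (A.4) give $\mathbb E_zN_C\le(32k^3+12k)u$.

**Case 3: $\tau\le\sigma/(16k)$.** Take the slow part
$$
S=\{i\in C:\mu_i\le32k^2/\sigma\}.
$$
It contains every $i\le j$, because such an $i$ has $\mu_i\le1/\sigma$. Put $t_0=\sigma/(8k)\le w$ and let $t\ge0$.

- If $i\le j$, then (a) and (b) give $y_i(t+t_0)\ge(1-\frac1{8k})y_i(t)$.
- If $i\in S$ and $i>j$, they give $y_i(t+t_0)\ge q_iy_i(t)$.
- If $i\notin S$, then $\mu_i(t+t_0-\tau)\ge2k$, and (c) gives $y_i(t+t_0)\ge(1-\frac1{2k})q_i$.

Multiplying these bounds gives $y_C(t+t_0)\ge\frac12Q\,y_S(t)$. Integrate over $[0,\delta-w]$ and use (A.4) to get $O_C\ge QO_S/5$. By (A.2), $O_S\le5uG/Q\le10k\sigma u$. Finally, (A.4) and $\sigma\le\delta$ give
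$$
\mathbb E_zN_S\le\frac{32k^3+12k}{\sigma}\cdot10k\sigma u\le440k^4u.
$$
This proves (A.1) in all cases. ∎

### A.2. Proof of Lemma 3.1

If $W(\nu)=1$, draw $\omega$ from $\mathbb P_\nu$ and keep it with probability $V(\omega)$.

Suppose that $W(\nu)<1$. Let $S_C$ attain the minimum for $C$ in (3.2), and put $\Sigma=\sum_CM_\nu^+(C,S_C)$, so that $W(\nu)=c_\ell\Sigma$. All marks below belong to the pairs $(C,S_C)$ and are labeled by $C$.

For a leaf, let $R(\omega)=\sum_CN_{C,S_C}(I)$. For any other node, the density of marks given $\omega$ is denoted by $F(\cdot\mid\omega)$. By the Markov property it equals $F_{\nu_1}$ on the exit marks in $I_1$, and $F_{\nu_2}$ on the exit marks in $I_2$ and at $\dagger$. Define $F^-(\cdot\mid\omega)$ in the same way from the lower brackets, and let $R(\omega)$ be its total mass. In both cases $\mathbb E_\nu[R]\le\Sigma$.

We claim that
$$
V(\omega)\le c_\ell R(\omega). \tag{A.5}
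$$
On a leaf, a path that meets $D$ carries at least one mark, so (A.5) holds. On another node there are two possibilities.

- Some pair $(C,S_C)$ is critical in the state $\omega$. Then $N_{C,S_C}(I_2)\ge1$, so $R(\omega)\ge1/(1+\eta)$ by (3.1). As $c_\ell\ge1+\eta$ and $V\le1$, (A.5) holds.
- No such pair is critical in the state $\omega$. Then the terminal marks of $\nu_1$ have no mass, so $R=\sum_C[M^-_{\nu_1}(C,S_C)+M^-_{\nu_2}(C,S_C)]$. By (3.1) and (3.2),
$$
V\le W(\nu_1)+W(\nu_2)\le c_{\ell+1}(1+\eta)R=c_\ell R.
$$

Hence $\mathbb E_\nu[V]\le W(\nu)$. When $\Sigma>0$, proceed as follows, returning nothing at any rejection.

1. Draw a mark $\chi$ with density $F_\nu^+/\Sigma$, and accept it with probability $F_\nu(\chi)/F^+_\nu(\chi)$.
2. Draw $\omega$ given the mark, as in Section 4.
3. If $\nu$ is not a leaf, accept with probability $F^-(\chi\mid\omega)/F(\chi\mid\omega)$.
4. Accept with probability $V(\omega)/(c_\ell R(\omega))$, which is at most $1$ by (A.5).

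After step 2, the sub-probability of $(d\chi,d\omega)$ is $1/\Sigma$ times the expected number of marks in $d\chi$ on the event that the refinement lies in $d\omega$. On a leaf, its marginal in $\omega$ is $R(\omega)\mathbb P_\nu(d\omega)/\Sigma$. On another node it equals $F(\chi\mid\omega)\,d\chi\,\mathbb P_\nu(d\omega)/\Sigma$, so the marginal after step 3 is again $R(\omega)\mathbb P_\nu(d\omega)/\Sigma$. Step 4 turns this into $V(\omega)\mathbb P_\nu(d\omega)/W(\nu)$.

The work consists of $O(mk)$ applications of Lemma 4.1 and one conditional simulation. On a leaf, one also scans a path with $O(n)$ jumps on average. The expected cost is polynomial, uniformly in $\nu$. ∎

### A.3. Proofs of Theorem 3.2 and Corollary 3.3

Let $\mathrm{Test}(\nu)$ call $\mathrm{Search}(\nu)$ with probability $W(\nu)$, and stop without success otherwise.

**Law of the output.** On a leaf, Lemma 3.1 shows that $\mathrm{Test}(\nu)$ returns a path with sub-probability $V(\omega)\mathbb P_\nu(d\omega)$. On another node, compare it with the following procedure:

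$(\star)$ Draw $\omega$ from $\mathbb P_\nu$. Run $\mathrm{Test}(\nu_1)$ and, if it does not succeed, run $\mathrm{Test}(\nu_2)$.

In $(\star)$, let $\xi_1,\xi_2$ be the coins of the two tests. On the event $(\xi_1,\xi_2)\ne(0,0)$, the triple $(\omega,\xi_1,\xi_2)$ has the same sub-probability distribution in $(\star)$ and in $\mathrm{Test}(\nu)$, by Lemma 3.1. In all remaining cases, neither procedure succeeds or calls $\mathrm{Search}$ below $\nu$. So the output and the calls below $\nu$ have the same joint law in both.

Given $\omega$, the two halves of the true path are independent with laws $\mathbb P_{\nu_1}$ and $\mathbb P_{\nu_2}$. By induction from the leaves, the output of $\mathrm{Test}(\nu)$ has the following law. Draw a path from $\mathbb P_\nu$. If it meets $D$, return the branch to the first leaf where it does so, and the path on that leaf.

In particular, $\mathrm{Search}(\nu_0)$ succeeds with probability $P/W_0$. This proves unbiasedness and item 2. Since $c_\ell(1+\eta)\le(1+\eta)^{d+1}\le e$ and $440e<1200$, Theorem 2.1 gives
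$$
W_0\le e\,U(z_0,T)\le KP. \tag{A.6}
$$
Hence $\mathbb E[\widehat P^2]=W_0P\le KP^2$, which completes item 1.

**Number of calls.** Fix a level $\ell$ and put $\delta=2^{-\ell}T$. Replace $\mathrm{Test}$ by $(\star)$ at the levels $0,\dots,\ell-1$. The calls at level $\ell$ are then generated as follows. Draw the true states $Z_{j\delta}$ for $j<2^\ell$, and test the resulting nodes $\nu^{(0)},\nu^{(1)},\dots$ from left to right until one succeeds.

Given these states, the tests are independent. Each succeeds with the probability that the corresponding piece of the true path meets $D$. The expected number of calls at level $\ell$ in $\mathrm{Test}(\nu_0)$ is therefore
$$
\sum_{j<2^\ell}\mathbb E\big[\mathbf 1_{H>j\delta}\,W(\nu^{(j)})\big]. \tag{A.7}
$$
The mean of a minimum is at most the minimum of the means. So (3.1), (3.2) and Theorem 2.1 give
$$
\mathbb E\big[W(\nu^{(j)})\mid Z_t,\ t\le j\delta\big]\le e\,U(Z_{j\delta},\delta)\le K\,U_{\rm opt}(Z_{j\delta},\delta).
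$$
By the Markov property, (A.7) is at most $K\sum_j\mathbb P(j\delta<H\le(j+1)\delta)=KP$.

Summing over the levels, one run of $\mathrm{Search}(\nu_0)$ makes at most $(d+1)KP/W_0$ calls on average. The number of runs up to the first success has mean $W_0/P$. Wald's identity and Lemma 3.1 give item 3.

For item 4, $N$ is a sum of $J$ independent geometric variables. Thus $X=NP/(JW_0)$ has mean $1$ and variance at most $1/J$. By Chebyshev's inequality, $|X-1|\le\varepsilon/2$ with probability at least $3/4$, and then $|1/X-1|\le\varepsilon$. The cost follows from item 3. ∎

**Completion of the trajectory.** The left siblings of the nodes on the returned branch cover the time before the returned leaf. Given the output, the true path on these siblings consists of independent pieces with laws $\mathbb P_\nu$, conditioned to avoid $D$. Draw each piece by rejection, follow the leaf path up to $H$, and restart the unconditioned process from $Z_H$. By the strong Markov property, the result has law $q_{\rm opt}$.

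Fix a level $\ell\ge1$ and let $a_j$ be the probability of avoiding $D$ under $\mathbb P_{\nu^{(j)}}$. Given the states $Z_{j\delta}$, the node $\nu^{(2j)}$ has to be filled with probability $a_0\cdots a_{2j}(1-a_{2j+1})$. It then needs $1/a_{2j}$ trials on average. Its contribution is at most $a_0\cdots a_{2j-1}(1-a_{2j}a_{2j+1})$, whose mean is $\mathbb P(2j\delta<H\le(2j+2)\delta)$. These means add up to $P$.

So, given success, level $\ell$ needs at most one trial on average, of duration $2^{-\ell}T$. These durations sum to at most $T$, and the path after $H$ adds at most $T$. ∎

### A.4. Proof of Lemma 4.1

The value at $\dagger$ is computed exactly. Fix $i\in S$ and write $F(t)=F_\nu(i,t)$. Cut $I$ at the points $\tau$, $\tau-z_j$, $\theta_j$ and $\theta_j+\tau$, for $j\in S$. This gives $O(k)$ pieces.

By (2.1) and (4.1), on a piece $(a,b)$ the function $F$ is either zero or a constant times $e^{-\gamma t}$ times at most $2k$ factors $\varphi(v)$. Here $0\le\gamma\le\mu(S)$. Each component contributes at most two factors, of the form
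$$
\varphi(v)=1-e^{-r_jv}\qquad\text{or}\qquad\varphi(v)=\alpha+(1-\alpha)e^{-r_jv},\quad\alpha\in\{\rho_j,1-\rho_j\}.
$$
The argument is either $v=t-\tau\ge t-a$ or $v=\theta_j-t\ge b-t$.

The first form satisfies $0\le\varphi'/\varphi\le1/v$. The second satisfies $|\varphi'/\varphi|\le r_j\min(1,e^{-r_jv}/\alpha)$. Separating the cases $r_jv\le1+\log(1/\alpha)$ and $r_jv>1+\log(1/\alpha)$ shows that this is at most $L/v$. Hence
$$
\Big|\frac{d}{dt}\log\big(e^{\gamma t}F(t)\big)\Big|\le\frac{2kL}{\min(t-a,\,b-t)}. \tag{A.8}
$$
Put $\Gamma=3\sum_jr_j+4k/(b-a)$. The same bounds show that $(\log F)'\ge-\Gamma$ on the left half of $(a,b)$, and that $(\log F)'\le\Gamma$ on the right half. Let $\epsilon=\eta/100$ and $\zeta=\epsilon/\Gamma$.

**The two ends.** We have $F(t)\le eF(t')$ for $a<t\le t'\le a+1/\Gamma$. On $(a,a+\zeta)$, set $F^-=0$ and $F^+=eF(a+\zeta)$. Comparing with the values of $F$ on $(a+\zeta,a+1/\Gamma)$ shows that this part of $F^+$ has mass at most $\frac{e^2\epsilon}{1-\epsilon}\int_a^bF$. Treat $(b-\zeta,b)$ symmetrically.

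**The middle.** Divide $[a+\zeta,b-\zeta]$ into cells whose length is at most $\epsilon/(2kL)$ times their distance to $\{a,b\}$. A geometric subdivision from both ends needs
$$
O\big(kL\epsilon^{-1}\log(\Gamma(b-a)/\epsilon)\big)
$$
cells. This is polynomial, since $\Gamma(b-a)\le3\cdot2^d+4k$. On a cell with left end $t_c$, set $F^\pm(t)=e^{\pm\epsilon}F(t_c)e^{-\gamma(t-t_c)}$. By (A.8), these functions bracket $F$ and lie within a factor $e^{2\epsilon}$ of it.

Altogether $\int F^+\le(1+17\epsilon)\int F$ and $\int F^-\ge(1-17\epsilon)\int F$, which gives (3.1). To sample, choose a cell or $\dagger$ in proportion to its mass, and invert the distribution function on the cell. ∎

### A.5. Proof of Theorem 5.1

We reduce from *unsplittable flow on a path*. An instance has edges $1,\dots,E$ with capacities $\mathrm{cap}_l$, and $N$ tasks. Task $j$ uses the edges $s_j,\dots,e_j$ and has demand $v_j$ and profit $w_j$. All data are positive integers. A *solution* is a set $J$ of tasks whose total demand on each edge is at most its capacity, and whose total profit is at least a target $w_*\le\sum_jw_j$. Deciding whether a solution exists is strongly NP-hard ([9], [3, Section 6]). We may thus assume that all data are polynomially bounded.

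**The system.** Put $A=1+\sum_jw_j$. Line $j$ has two components, each with a level and a weight:

- $\mathtt a_j$ has level $s_j$ and weight $Av_j$;
- $\mathtt b_j$ has level $e_j+1$ and weight $Av_j+w_j$.

The MCS are the sets $C_J=\{\mathtt a_j:j\in J\}\cup\{\mathtt b_j:j\notin J\}$. For $l\le E+1$, let $\Lambda_l(J)$ be the total weight of the members of $C_J$ of level at most $l$. With $\beta_l=\sum_{j:\,e_j<l}(Av_j+w_j)$, we have
$$
\Lambda_l(J)=\beta_l+A\sum_{j\in J:\ s_j\le l\le e_j}v_j-\sum_{j\in J:\ e_j<l}w_j.
$$
Put $b_l=\beta_l+A\,\mathrm{cap}_l$ for $l\le E$, and $b_{E+1}=\beta_{E+1}-w_*$. The last sum above lies in $[0,A-1]$. So for $l\le E$, the inequality $\Lambda_l(J)\le b_l$ is equivalent to the capacity constraint of edge $l$. For $l=E+1$, it is the profit constraint.

Let $\gamma_l=\min_{l'\ge l}b_{l'}$. This is a nondecreasing sequence of nonnegative integers. Since $\Lambda_l(J)$ is nondecreasing in $l$, the set $J$ is a solution if and only if $\Lambda_l(J)\le\gamma_l$ for all $l$.

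Fix an integer $B\ge1$. Give a component of level $l$ and weight $c$ the rates
$$
\mu=2^{B\gamma_l},\qquad\lambda=2^{-Bc}\mu .
$$
Then $\mu\ge1$ and $2^{-Bc-1}\le\rho\le2^{-Bc}$.

**If there is no solution.** For each $J$ there is an $l$ with $\Lambda_l(J)\ge\gamma_l+1$. Let $S$ consist of the members of $C_J$ of level at most $l$. Then $y_S\le2^{-B(\gamma_l+1)}$ and $\mu(S)\le N2^{B\gamma_l}$. By (2.2) and the union bound,
$$
P\le2^N(N+1)\,2^{-B}.
$$

**If $J$ is a solution.** Order $C=C_J$ by level, which also orders it by repair rate. We use the notation of Appendix A.1 with $\delta=1$ and $\tau=0$. If the $i$-th member has level $l$, then
$$
\mu_i\rho_1\cdots\rho_i\ge2^{B\gamma_l}\,2^{-B\Lambda_l(J)-N}\ge2^{-N}.
$$
Hence $\sigma_iQ_i\le2^NQ_0$, and (A.3) gives $G\le(N+1)2^NQ_0$. By fact (c), $y_i(t)\ge\rho_i/3$ for $t\ge1/2$, so $O_C\ge3^{-N}Q_0/2$. By (A.2),
$$
P\ge\frac{6^{-N}}{2(N+1)}.
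$$

The two bounds differ by a factor $2^{B-O(N)}$. The length $s$ is at most $B$ times a polynomial in the size of the flow instance. Taking for $B$ a sufficiently large polynomial makes the gap exceed $2^{2s^{1-\varepsilon}}$. An approximation within a factor $2^{s^{1-\varepsilon}}$ then decides the instance. ∎

### A.6. Proof of Corollary 5.3

For each $i$, take independent Poisson processes $\mathcal A_i,\mathcal B_i,\mathcal B_i'$ of rates $\lambda_i$, $\mu_i$ and $(\kappa-1)\mu_i$. Give each point an independent label, uniform on $[0,1]$. We build three systems, all starting with every component working.

- In the *upper* system, $i$ breaks at the points of $\mathcal A_i$ and is repaired at those of $\mathcal B_i$.
- In the *lower* system, $i$ breaks at the points of $\mathcal A_i$ with label at most $1/\kappa$, and is repaired at those of $\mathcal B_i\cup\mathcal B_i'$.
- In the *true* PDMP, with current rates $\tilde\lambda_i$ and $\tilde\mu_i$, component $i$ breaks at the points of $\mathcal A_i$ with label at most $\tilde\lambda_i/\lambda_i$. It is repaired at the points of $\mathcal B_i$, and at those of $\mathcal B_i'$ with label at most $(\tilde\mu_i-\mu_i)/((\kappa-1)\mu_i)$.

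At all times, the broken set of the true PDMP contains that of the lower system and is contained in that of the upper system. We give the two outer systems zero grace periods.

**The estimator.** Run $\mathrm{Search}$ for the upper system and, on success, complete its trajectory by Corollary 3.3. Given this trajectory, the remaining randomness consists of $\mathcal A_i$ on the broken periods, $\mathcal B_i$ on the working periods, $\mathcal B_i'$ and the labels. These keep their original independent laws. Draw them and simulate the true PDMP. Let $\widehat P_*=W_0$ if the run succeeds and the true PDMP fails by time $T$, and let $\widehat P_*=0$ otherwise.

A true failure implies a failure of the upper system. Hence $\mathbb E[\widehat P_*]=P_*$ and $\mathbb E[\widehat P_*^2]=W_0P_*$.

**The variance.** Mark the quantities of the upper and lower systems by $+$ and $-$. If a cut set of the lower system is broken by time $T/2$, it stays broken for a further time $\tau$ with probability at least $e^{-\kappa\mu_*\tau}$. By Hypothesis 5.2 and Theorem 2.1,
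$$
P_*\ge e^{-\kappa\mu_*\tau}\,\frac{U^-(z_0,T/2)}{440\,mk^4}.
$$
Next,
$$
y_i^+(t)=\lambda_i\int_0^te^{-r_is}ds,\qquad y_i^-(t)\ge\frac{\lambda_i}\kappa\int_0^te^{-\kappa r_is}ds\ge\frac{y^+_i(t)}{\kappa^2}.
$$
Thus $y_i^+(2t)\le2y_i^+(t)\le2\kappa^2y_i^-(t)$. The two systems have the same slow parts, so (2.2) gives
$$
U^+(z_0,T)\le2(2\kappa^2)^k\,U^-(z_0,T/2).
$$
With the first inequality of (A.6), we obtain $W_0\le2K(2\kappa^2)^ke^{\kappa\mu_*\tau}P_*$, which proves the bound. ∎
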